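# Intersection Principle of Loss Landscape of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding principle of Zhang, Zhang, Luo and Xu says that the critical points of a neural network reappear in every wider network of the same depth. We prove a matching lower bound for tanh and sigmoid networks with squared loss. Take almost any $n$ samples and a critical point, free of redundant neurons, of a network with fewer than $n$ parameters. Its loss is a critical value of a second network only if that network has the same depth and is at least as wide in every layer. The second network may be arbitrarily overparameterized. The two landscapes therefore share only the loss of the best constant and the critical values inherited from a common narrower network. For scalar output the condition on $n$ is optimal. The bound cannot be proved by matching neurons: on an open set of data, we construct a wide critical point that has the loss of a narrow one but no copy of its last hidden neuron. Instead, we attach a tensor to each layer and use Ax's work on exponentials to show that the loss determines these tensors.

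## 1 Introduction

A basic question about deep neural networks (DNNs) is what the loss landscapes of different architectures have in common. Zhang, Zhang, Luo and Xu [1] showed that splitting neurons carries every critical point into every wider network of the same depth. They asked whether networks of different depths are also related. Their experiments use the reverse implication as well: when a wide network stalls at the loss and outputs of a narrow one, they attribute the plateau to an embedded critical point.

We determine how far this principle can be extended. The new critical point may depend on the data in any way, and we require only that it have the same loss. Intuitively, the answer is as follows.

***Intersection principle:*** *two networks share only the critical values that both inherit from a common narrower network.*

For example, take 18 generic samples with scalar input and output. The tanh networks with hidden widths $(2,3)$ and $(10^6,2)$ share exactly the critical values of the network with hidden widths $(2,2)$. No surplus in the first layer compensates for the missing neuron in the second.

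The difficulty is that the second network is unrestricted. Its values on the training inputs say little about its output function, so identifiability theorems do not apply. Indeed, we show that it need not contain the neurons of the first network, even on the training inputs. We replace the counting of neurons by the rank of a tensor over the rational numbers.

## 2 Related works

Criticality-preserving splitting goes back to Fukumizu and Amari [3] and is developed in [1, 2, 4, 5]. Bai et al. [6] lift critical points to deeper networks when the activation has a linear segment, and note that their lifting is approximate for tanh. These works give sufficient conditions for sharing a critical point.

Closest to our question, Zhang, Zhang and Luo [7] describe the critical points of a two-layer network that have a given output function. They use a reduction operator, which we adapt in Lemma 1. In [8] they show that the known embeddings miss some critical points of deep networks, and that further lifts depend on the samples. Both papers assume equal output functions, whereas we assume the equality of one number.

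The output function of a tanh network determines its non-redundant part [9, 10]. Dimension counts in the style of Sontag [11] transfer such results to finite samples, as in Grohs and Trödler [12]. We use this method in Lemma 5, but it requires *both* networks to be small relative to the sample.

To remove that restriction we use the differential algebra of Ax [13], as presented by Rosenlicht [14]. The form of our tensor is modeled on the Dehn invariant of a polyhedron.

## 3 Main results

This section describes the results informally. Precise statements are in Section 5, and proofs are in the appendices.

### 3.1 Characteristics of intersection principle

**Assumption.**

(i) Networks are fully connected, with biases, $L\ge2$ layers and an affine output layer.

(ii) The activation is $\sigma=\tanh$, and the loss is the squared error.

(iii) The data $S=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^{d'}$, form a point of $\mathbb R^D$, where $D=n(d+d')$. "Almost every" refers to Lebesgue measure.

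An invertible linear change of parameters turns a sigmoid network into a tanh network, so sigmoid networks are covered too.

**Definition 1 (critical values).** For an architecture $A$, let $\mathcal C_S(A)$ be the set of losses of its critical points.

**Definition 2 (regular parameter [10, 12]).** A parameter is *regular* if every hidden neuron has a nonzero incoming weight vector and a nonzero outgoing weight vector, and no two neurons of one hidden layer have the same incoming weights and bias up to a common sign.

**Theorem (width lower bound, informal Theorem 1).** For almost every data set, the loss of a regular critical point with fewer than $n$ parameters is a critical value of exactly those networks that the embedding of [1] reaches.

**Remark.** This covers all regular critical points, whether minima or saddles, and all target architectures at once. Some data must be excluded: if the inputs take only two values, all architectures have the same minimal loss.

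### 3.2 Examples

Two examples mark the limits of the theorem. First, for scalar output, the intersection principle fails on a set of positive measure as soon as the first network has $n$ or more parameters (Proposition 3).

Second, one may hope that equal loss forces the wide network to consist of copies of the narrow neurons and inactive neurons. This is true when both networks have fewer than $n$ parameters (Corollary 2). It is false for a wide network with fewer than $13n$ parameters.

**Theorem (equal loss without copies, informal Theorem 2).** On an open set of data, the last hidden neuron of a narrow local minimum can be replaced, after widening the preceding layer, by seven neurons that differ from it and from each other on the training inputs. Loss and criticality are preserved.

## 4 Preliminaries

### 4.1 Deep neural networks

An architecture is $A=(m_0,\dots,m_L)$ with $m_0=d$ and $m_L=d'$. Its parameter $\theta=(W^{[l]},b^{[l]})_{l=1}^L$ has $M(A)=\sum_{l<L}(m_l+1)m_{l+1}$ entries. Put
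$$f^{[0]}=x,\qquad u^{[l]}=W^{[l]}f^{[l-1]}+b^{[l]},\qquad f^{[l]}=\sigma(u^{[l]})\ \ (l<L),\qquad f_\theta=f^{[L]}=u^{[L]}.$$
A subscript $i$ denotes evaluation at $x_i$, and a subscript $s$ selects a neuron. Quantities of a second architecture $B$ carry primes.

Write $A\preceq B$ if $L=L'$ and $m_l\le m'_l$ for all $l$. For equal depths, $A\wedge B$ has widths $\min(m_l,m'_l)$.

### 4.2 Loss function

Let $r_i=f_\theta(x_i)-y_i$ and $R_S(\theta)=\frac1{2n}\sum_i\|r_i\|^2$. The error vectors are
$$e_i^{[L]}=z_i^{[L]}=r_i/n,\qquad z_i^{[l-1]}=(W^{[l]})^{\mathsf T}e_i^{[l]},\qquad e_i^{[l]}=z_i^{[l]}\circ\sigma'(u_i^{[l]})\ \ (l<L),$$
where $\circ$ is the entrywise product. A parameter is critical exactly when
$$\sum_i e_i^{[l]}(f_i^{[l-1]})^{\mathsf T}=0,\qquad \sum_i e_i^{[l]}=0\qquad(1\le l\le L).\tag{1}$$
Equivalently, $J^{\mathsf T}r=0$, where $X=(x_i)_i$ and $J=J(X,\theta)$ stacks the Jacobians $\nabla_\theta f_\theta(x_i)$.

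By [1, Proposition 1 and Theorem 1],
$$A\preceq B\ \Longrightarrow\ \mathcal C_S(A)\subseteq\mathcal C_S(B).\tag{2}$$

Let $v_S$ be the loss of the best constant predictor. By (1), every critical point with constant output has loss $v_S$. Every architecture has such a point: take zero weights and the mean label as output bias.

**Lemma 1 (core).** Let $\theta$ be a critical point of $A$ with nonconstant output. Deleting and merging neurons gives a regular critical point of some $A_0\preceq A$ with the same output function. The surviving neurons keep their response functions.

We call the result a *core* of $\theta$.

### 4.3 Algebraic differentials

Let $\mathcal O$ be the ring of germs, at a fixed point, of complex-valued analytic functions of real variables $t_1,\dots,t_D$. Let $K$ be its fraction field.

Let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb C$. This is the $K$-vector space generated by symbols $\delta g$, for $g\in K$, subject only to $\mathbb C$-linearity and the Leibniz rule. Thus $\delta$ obeys the chain rule for rational functions. Its failure to do so for the exponential is measured by
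$$\omega(u)=\frac{\delta\exp u}{\exp u}-\delta u\qquad(u\in\mathcal O).$$
The map $\omega$ is additive and vanishes on constants, so it is $\mathbb Q$-linear on $\mathcal O/\mathbb C$. Since $\sigma(u)$ is a rational function of $\exp u$, real germs satisfy
$$\delta\sigma(u)=\sigma'(u)\bigl(\delta u+\omega(u)\bigr).\tag{3}$$

We need two known results. Short proofs are included in Appendix A.

**Lemma 2 (Ax [13]).** If $u_1,\dots,u_k\in\mathcal O$ are $\mathbb Q$-linearly independent modulo constants, then $\delta t_1,\dots,\delta t_D,\omega(u_1),\dots,\omega(u_k)$ are $K$-linearly independent.

**Lemma 3 (Grohs and Trödler [12, Theorem 1.3]).** At a regular $\theta$, the $M(A)$ functions $x\mapsto\partial f_\theta(x)/\partial\theta_j$ are linearly independent.

## 5 Layer tensors

**Definition 3 (critical branch and layer tensor).** A *critical branch* is a germ of a real-analytic map $S\mapsto\theta(S)$ such that $\theta(S)$ is critical for $R_S$. Take the entries of $S$ as the variables $t_j$. The tensor of hidden layer $l$ is
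$$T_l=\sum_{i=1}^n\sum_{s=1}^{m_l}e^{[l]}_{i,s}\otimes u^{[l]}_{i,s}\ \in\ K\otimes_{\mathbb Q}(\mathcal O/\mathbb C).$$
Its *rank* is the least number of elementary tensors with sum $T_l$.

By the second equation in (1),
$$T_l=\sum_{i<n}\sum_{s}e^{[l]}_{i,s}\otimes\bigl(u^{[l]}_{i,s}-u^{[l]}_{n,s}\bigr),\qquad\text{so}\qquad \operatorname{rank}T_l\le(n-1)m_l.\tag{4}$$

**Lemma 4 (coincidences persist).** For almost every $S$, any two critical points of any two architectures that have equal loss extend to critical branches with identically equal loss.

**Proposition 1 (the loss determines the layer tensors).** Let two critical branches, of arbitrary architectures, have identically equal loss. Then:

(i) their predictions at the training inputs agree;

(ii) if $L\ne L'$, then $z_i^{[0]}\equiv0$ for all $i$ on both branches;

(iii) if $L=L'$, then $T_l=T'_l$ for every hidden layer $l$.

**Lemma 5 (general position).** For almost every $S$, every regular critical point $\theta$ of every $A$ with $M(A)<n$ has the following properties:

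(i) $\operatorname{rank}J=M(A)$;

(ii) any network with fewer than $n$ parameters that agrees with $f_\theta$ at the training inputs agrees with it everywhere.

**Proposition 2 (the rank measures the width).** Let a critical branch pass through a regular point with $\operatorname{rank}J=M(A)<n$. Then $z_1^{[0]}\not\equiv0$, and $\operatorname{rank}T_l=(n-1)m_l$ for every hidden layer.

**Theorem 1 (width lower bound).** For almost every $S$, the following holds. Let $\theta$ be a regular critical point of an architecture $A$ with $M(A)<n$. Then for every architecture $B$,
$$R_S(\theta)\in\mathcal C_S(B)\iff A\preceq B.$$
Every critical point of $B$ with this loss has the same predictions as $\theta$ at the training inputs.

**Corollary 1 (intersection principle).** For almost every $S$, every $A$ with $M(A)<n$, and every $B$,
$$\mathcal C_S(A)\cap\mathcal C_S(B)=\begin{cases}\mathcal C_S(A\wedge B),&L=L',\\ \{v_S\},&L\ne L'.\end{cases}\tag{5}$$

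**Corollary 2 (two small networks).** In Theorem 1, suppose also that $M(B)<n$. Then every critical point of $B$ with loss $R_S(\theta)$ has output function $f_\theta$. Its core is $\theta$, up to permutations and sign changes of neurons.

**Proposition 3 (the sample threshold).**

(i) If $n>M(A)$, then on a nonempty open set of data, $A$ has a regular non-degenerate local minimum. Hence $\mathcal C_S(A)\subseteq\mathcal C_S(B)$ holds for almost every $S$ if and only if $A\preceq B$.

(ii) Let $d'=1$ and $2\le n\le M(A)$, and let $B=(d,1,\dots,1,n,1)$. Then (5) fails on a set of positive measure if $L'\ne L$. It also does so if $L'=L$ and $M(A\wedge B)<n$.

**Theorem 2 (equal loss without copies).** Let $n\ge60$, $A=(5,1,1,1)$ and $B=(5,n-3,7,1)$, so that $M(B)=13n-24$. On a nonempty open set of data, $A$ has a regular non-degenerate local minimum $\theta$ of positive loss, and $B$ has a critical point $\theta'$ with the same predictions. Moreover, the eight second-layer neurons of $\theta$ and $\theta'$ have response vectors on the training inputs that are pairwise different, even up to sign.

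## 6 Conclusion and discussion

For tanh and sigmoid networks, the embedding of [1] already reaches every architecture that can be reached. Allowing nonlinear or data-dependent maps, and preserving only the loss, adds none. This also limits pruning. Under the hypotheses of Theorem 1, no pruning and retraining procedure can remove a neuron from any layer and end at a critical point of the same loss, even if it enlarges all other layers.

The results concern exact equality of losses, so they are compatible with the approximate liftings of [6]. They require generic labels, and therefore do not cover exact one-hot labels.

Proposition 1 holds for every sample size, but our computation of the rank needs $n>M(A)$. The counterexample below this threshold has zero loss. Which positive critical values two overparameterized networks can share remains open.

## References

[1] Y. Zhang, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. NeurIPS 2021.

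[2] Y. Zhang, Y. Li, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle: a hierarchical structure of loss landscape of deep neural networks. arXiv:2111.15527.

[3] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13 (2000).

[4] K. Fukumizu, S. Yamaguchi, Y. Mototake, M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. NeurIPS 2019.

[5] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML 2021.

[6] Z. Bai, T. Luo, Z.-Q. J. Xu, Y. Zhang. Embedding principle in depth for the loss landscape analysis of deep neural networks. arXiv:2205.13283.

[7] L. Zhang, Y. Zhang, T. Luo. Geometry of critical sets and existence of saddle branches for two-layer neural networks. arXiv:2405.17501.

[8] L. Zhang, Y. Zhang, T. Luo. Uncovering critical sets of deep neural networks via sample-independent critical lifting. arXiv:2505.13582.

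[9] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10 (1994).

[10] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. Adv. Math. 376 (2021).

[11] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12 (2002).

[12] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

[13] J. Ax. On Schanuel's conjectures. Ann. of Math. 93 (1971).

[14] M. Rosenlicht. On Liouville's theory of elementary functions. Pacific J. Math. 65 (1976).

[15] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67 (1988).

## A Appendix

### Proof of Lemma 1

Suppose a neuron violates regularity. We define an affine map from the network without this neuron into $A$, by reinserting the neuron as follows.

- If its outgoing weights vanish, reinsert it with its parameters from $\theta$.
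- If its incoming weights vanish, do the same and subtract its constant contribution from the next biases.
- If its incoming weights and bias are $\epsilon=\pm1$ times those of neuron $s$, reinsert it as $\epsilon$ times the current neuron $s$. Give it its outgoing vector $a$ from $\theta$, and subtract $\epsilon a$ from the outgoing vector of $s$.

Each map preserves the output and the responses of the other neurons, and its image contains $\theta$. By the chain rule, the preimage of $\theta$ is critical. Repeat until the parameter is regular. No layer becomes empty, because the output is nonconstant. ∎

### Proof of Lemma 2

We use two facts from [14, §1].

- For each $\mathbb C$-derivation $\partial$ of $K$, there is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(a\,\delta g)=(\partial a)\,\delta g+a\,\delta(\partial g)$.
- Let $c_k\in\mathbb C$ be $\mathbb Q$-independent, $w_k\in K^\times$ and $g\in K$. If $\sum_kc_k\,\delta w_k/w_k=\delta g$, then each $w_k$ is constant.

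The $\delta t_j$ are independent, since the derivations $\partial_j=\partial/\partial t_j$ give dual functionals. The $K$-linear map $\delta g\mapsto\sum_j(\partial_jg)\,\delta t_j$ fixes them and kills every $\omega(u)$. It therefore suffices to show that the $\omega(u_j)$ are independent.

Take a shortest nontrivial relation $\sum a_j\omega(u_j)=0$, with one coefficient equal to 1. For each coordinate derivation $\partial$,
$$\mathcal L\omega(u)=\delta\Bigl(\frac{\partial\exp u}{\exp u}-\partial u\Bigr)=0.$$
So $\sum(\partial a_j)\omega(u_j)=0$ is a shorter relation, and all $a_j$ are constant.

Write $a_j=\sum_k\nu_{jk}c_k$ with integers $\nu_{jk}$ and $\mathbb Q$-independent $c_k$. The second fact applies to $w_k=\exp\sum_j\nu_{jk}u_j$ and $g=\sum a_ju_j$. It shows that each $\sum_j\nu_{jk}u_j$ is constant. Hence all $\nu_{jk}$ vanish, a contradiction. ∎

### Proof of Lemma 3

Use germs in the variable $x$. For each hidden layer, choose a list $p^{[l]}$ of integer combinations of the $u_s^{[l]}$ that is a basis of the group they generate modulo constants. Then $u_s^{[l]}=\nu_s\cdot p^{[l]}+c_s$, with $\nu_s$ integral and $c_s$ real. Put
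$$K_l=\mathbb C(x,\exp p^{[1]},\dots,\exp p^{[l]}).$$
The entries of $u^{[l]}$ and $p^{[l]}$ lie in $K_{l-1}$. We prove the following by induction.

$(H_l)$ *The functions $1,\ \sigma(u_s^{[l]}),\ \sigma'(u_s^{[l]})$, for $s\le m_l$, are linearly independent over $K_{l-1}$.*

Assume $(H_k)$ for $k<l$. A nontrivial rational combination of $p^{[k+1]}$ is a nonconstant affine function of $f^{[k]}$. It thus lies outside $K_{k-1}$, which contains $p^{[1]},\dots,p^{[k]}$. So the joint list $p=(p^{[1]},\dots,p^{[l]})$ is $\mathbb Q$-independent modulo constants.

By Lemma 2, the forms $\delta x,\omega(p)$ are independent. They lie in the span of the equally many forms $\delta x,\delta\exp p$, which are therefore independent too. Hence the entries of $x$ and $\exp p$ are algebraically independent.

A failure of $(H_l)$ now gives a nontrivial relation over $\mathbb C$ among $1,\sigma(\nu_s\cdot\xi+c_s),\sigma'(\nu_s\cdot\xi+c_s)$, valid for all real vectors $\xi$. By regularity, together with $(H_{l-1})$ if $l>1$, each $\nu_s$ is nonzero and the pairs $(\nu_s,c_s)$ are distinct up to sign.

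Restrict $\xi$ to a generic line through the origin, so that the arguments become $w_s\tau+c_s$. Among the neurons occurring in the relation, take one with largest $|w_s|$. Its pole $\tau=(\mathrm i\pi/2-c_s)/w_s$ is shared by none of the others. It is simple for $\sigma$ and double for $\sigma'$, so it cannot cancel. This proves $(H_l)$.

Finally, let a dot denote a directional derivative in $\theta$. Then
$$\dot u^{[l+1]}=\dot W^{[l+1]}\sigma(u^{[l]})+\dot b^{[l+1]}+W^{[l+1]}\bigl(\sigma'(u^{[l]})\circ\dot u^{[l]}\bigr),$$
and $\dot u^{[l]}$ has entries in $K_{l-1}$. Suppose $\dot u^{[l+1]}=0$. Since $W^{[l+1]}$ has no zero column, $(H_l)$ shows that $\dot W^{[l+1]}$, $\dot b^{[l+1]}$ and $\dot u^{[l]}$ vanish. Descending from $\dot u^{[L]}=0$ gives $\dot\theta=0$. ∎

### Proof of Lemma 4

Fix $A$ and $B$. The triples $(S,\theta,\theta')$ with both parameters critical and equal losses form a real-analytic set. Such a set is a countable union of real-analytic submanifolds [15, §2].

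By Sard's theorem, almost every $S$ is a regular value of the projection from each of these submanifolds to $\mathbb R^D$. For such $S$, the implicit function theorem gives an analytic local section through every triple over $S$. There are only countably many pairs $A,B$. ∎

### Proof of Proposition 1

Let $V(S)$ be the common loss. Criticality gives $\partial V/\partial y_i=-r_i/n$ and $\partial V/\partial x_i=z_i^{[0]}$. So the branches have the same residuals, predictions and vectors $z_i^{[0]}$. This proves (i).

**A recursion across layers.** Define
$$\alpha_l=\sum_iz_i^{[l]}\cdot\delta f_i^{[l]}\in\Omega\quad(0\le l\le L),\qquad \alpha_l=0\quad(l<0).$$
Expand $\delta u_i^{[l]}$ by the Leibniz rule. After pairing with $e_i^{[l]}$ and summing over $i$, the terms containing $\delta W^{[l]}$ and $\delta b^{[l]}$ vanish by (1). Thus
$$\sum_ie_i^{[l]}\cdot\delta u_i^{[l]}=\alpha_{l-1}\qquad(1\le l\le L).\tag{6}$$
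In particular $\alpha_{L-1}=\alpha_L$. Part (i) gives $\alpha_L=\alpha'_{L'}$, so
$$\alpha_{L-1}=\alpha'_{L'-1}.\tag{7}$$
For a hidden layer, (3) and (6) give
$$\alpha_l-\alpha_{l-1}=\sum_{i,s}e_{i,s}^{[l]}\,\omega(u_{i,s}^{[l]}).\tag{8}$$

**Separating the layers.** Apply Lemma 2 to a $\mathbb Q$-basis of $\mathcal O/\mathbb C$. Since $\omega$ and $\delta$ are both $\mathbb Q$-linear, there is a $K$-linear map $N:\Omega\to\Omega$ with
$$N\delta t_j=0\ \text{ for all }j,\qquad N\omega(u)=\delta u\ \text{ for all }u\in\mathcal O.$$
The same $N$ serves both networks. We have $N\alpha_0=0$, because the entries of $f_i^{[0]}=x_i$ are among the $t_j$. Applying $N$ to (8) and using (6) yields
$$N\alpha_l=(1+N)\alpha_{l-1}\qquad(l\le L-1).\tag{9}$$
Hence $N\alpha_l=\alpha_0+\dots+\alpha_{l-1}$ in this range, and likewise for the second branch.

Let $E$ be the span of all $\alpha_l$ with $l<L$ and all $\alpha'_l$ with $l<L'$. Then $N$ preserves $E$ and is nilpotent on it, so $1+N$ is injective on $E$. Starting from (7) and using (9) repeatedly, we obtain
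$$\alpha_{L-j}=\alpha'_{L'-j}\qquad\text{for all }j\ge1.$$

If $L<L'$, the choice $j=L'$ gives $\alpha'_0=0$. Since the $\delta t_j$ are independent, the common vectors $z_i^{[0]}$ vanish. The case $L>L'$ is symmetric. This proves (ii).

If $L=L'$, the right sides of (8) agree for the two branches. By Lemma 2, the map $a\otimes u\mapsto a\,\omega(u)$ is injective on $K\otimes_{\mathbb Q}(\mathcal O/\mathbb C)$. This proves (iii). ∎

### Proof of Lemma 5

We use the following count. Let $G(x;\zeta)$ be analytic on $\mathbb R^d\times O$, with $O$ open and $G(\cdot\,;\zeta)\not\equiv0$ for every $\zeta$. Then the tuples $(\zeta,x_1,\dots,x_k)$ with all $G(x_i;\zeta)=0$ lie in countably many submanifolds of codimension $k$. Indeed, at each $x_i$ some $x$-derivative of a component of $G$, possibly of order zero, vanishes and has nonzero $x$-gradient. These $k$ equations have independent differentials, and there are countably many choices of them.

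Write $M=M(A)$ and
$$\Phi(X,\theta,r)=\bigl(x_i,\ f_\theta(x_i)-r_i\bigr)_i\in\mathbb R^D.$$

(i) Suppose $J$ has rank $q<M$. Fix a nonzero $q\times q$ minor and a set $I$ of $q$ samples containing its rows. Let $\zeta=(\theta,(x_i)_{i\in I})$ range over the open set where $\theta$ is regular and this minor is nonzero.

Cramer's rule gives an analytic vector $\xi(\zeta)\ne0$ annihilated by those $q$ rows. When $J$ has rank $q$, we have $J\xi=0$. So the other $n-q$ inputs are zeros of $G(x;\zeta)=\nabla_\theta f_\theta(x)\,\xi(\zeta)$, which is not identically zero by Lemma 3.

The residual $r$ satisfies $q$ independent linear equations, one for each column of the minor. Thus $(X,\theta,r)$ lies in countably many manifolds of dimension
$$nd+M-(n-q)+(nd'-q)=D+M-n<D.$$
Their images under $\Phi$ are null, and there are finitely many minors.

(ii) The set
$$\mathcal I=\{(X,\theta,r):\ \theta\text{ regular},\ \operatorname{rank}J=M,\ J^{\mathsf T}r=0\}$$
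is a vector bundle of total dimension $D$ over an open set of pairs $(X,\theta)$.

Fix $B$ with $M(B)<n$. Apply the count to $G=f_\theta-f_{\theta'}$, on the open set of $(\theta,\theta')$ where the two functions differ. The offending triples $(X,\theta,\theta')$ lie in countably many manifolds of dimension $nd+M+M(B)-n<nd+M$. So the offending pairs $(X,\theta)$ form a null set. Its preimage in $\mathcal I$ is null, and so is the image of that preimage under $\Phi$. Combine this with (i) and take the union over all architectures. ∎

### Proof of Proposition 2

The map $S\mapsto(X,\theta(S),r(S))\in\mathcal I$ has the left inverse $\Phi$, and $\dim\mathcal I=D$. It is therefore a local diffeomorphism. So every identity along the branch holds on a neighborhood in $\mathcal I$ of the base point $(X^*,\theta^*,r^*)$.

**The errors are independent.** Fix $\theta=\theta^*$ and let only $(X,r)$ vary. Suppose $\sum_{i<n}\sum_s\gamma_{i,s}e_{i,s}^{[l]}\equiv0$ with real constants $\gamma_{i,s}$. Put
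$$g_i=\sum_s\gamma_{i,s}\frac{\partial f_\theta}{\partial b_s^{[l]}}\quad(i<n),\qquad g_n=0,\qquad g(X)=(g_i(x_i))_i.$$
The relation reads $r\cdot g(X)=0$. For each $X$ near $X^*$, it holds for $r$ in a nonempty open subset of $\ker J^{\mathsf T}$. Hence $g(X)$ lies in the range of $J$. By analyticity, the matrix $[J,\ g(X)]$ has rank at most $M$ for *all* $X$.

Since $n-1\ge M$, Lemma 3 provides $x_1,\dots,x_{n-1}$ whose rows in $J$ already have rank $M$. By analyticity, such tuples are dense. Take any of them, fix $i<n$, and set $x_n=x_i$. Then $g(X)$ lies in the range of $J$, and the row blocks $i$ and $n$ of $J$ coincide. Therefore
$$g_i(x_i)=g_n(x_n)=0.$$
So $g_i\equiv0$, and Lemma 3 gives $\gamma_{i,s}=0$ for all $s$.

With $\theta=\theta^*$ fixed, some entry of $z_1^{[0]}=(W^{[1]})^{\mathsf T}e_1^{[1]}$ is a nontrivial combination of this kind. Hence $z_1^{[0]}\not\equiv0$.

**The preactivations are independent modulo constants.** Suppose $\sum_{i\le n}\sum_s\gamma_{i,s}u_{i,s}^{[l]}$ is constant along the branch. Then it is constant on an open set of $(X,\theta)$, hence everywhere. Differentiating in $W^{[l]}_{s,1}$ gives $\sum_i\gamma_{i,s}f_{i,1}^{[l-1]}=0$. Choose $\theta$ for which this feature is nonconstant, and vary one $x_i$. This gives $\gamma_{i,s}=0$.

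Both families of factors in (4) are thus $\mathbb Q$-independent. So $T_l$ has rank exactly $(n-1)m_l$. ∎

### Proof of Theorem 1

Exclude the null sets of Lemmas 4 and 5. If $A\preceq B$, apply (2).

Conversely, let $\theta'$ be a critical point of $B$ with loss $R_S(\theta)$. Lemma 4 extends $\theta$ and $\theta'$ to branches of equal loss, and Proposition 1(i) gives equal predictions. By Lemma 5(i), Proposition 2 applies to the branch through $\theta$. Since $z_1^{[0]}\not\equiv0$, Proposition 1(ii) forces $L=L'$. Proposition 1(iii) and (4) then give
$$(n-1)m_l=\operatorname{rank}T_l=\operatorname{rank}T'_l\le(n-1)m'_l$$
for every hidden layer. ∎

### Proof of Corollary 1

The inclusions from right to left follow from Section 4.2. Let $v\ne v_S$ be a common critical value. Take a critical point of $A$ with loss $v$, and a core of it in some $A_0\preceq A$. Since $M(A_0)<n$, Theorem 1 gives $A_0\preceq B$. So the depths agree and $A_0\preceq A\wedge B$. By (2), $v\in\mathcal C_S(A\wedge B)$. ∎

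### Proof of Corollary 2

The predictions agree, so the output functions agree by Lemma 5(ii). They are nonconstant by $(H_{L-1})$. Let a core of the critical point of $B$ have architecture $B_0$. Applying Theorem 1 in both directions gives $B_0=A$. By [10], two regular parameters of one architecture with the same output function differ only by permutations and sign changes of neurons. ∎

## B Details of examples

### Proof of Proposition 3

Fix a regular $\theta$.

(i) By Lemma 3, choose $X$ with $\operatorname{rank}J=M(A)$, and put $y_i=f_\theta(x_i)$. The Hessian $J^{\mathsf T}J/n$ is positive definite, so a regular non-degenerate minimum persists for nearby data. The equivalence follows from Theorem 1 and (2).

(ii) By Lemma 3, choose $n$ inputs whose rows in $J$ are independent. These inputs are distinct. By the implicit function theorem, $A$ interpolates all data near $(x_i,f_\theta(x_i))_i$.

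So does $B$. A generic projection, followed by the width-one layers, maps the inputs to distinct numbers, and $n$ sufficiently steep tanh units fit any labels there. Thus $0\in\mathcal C_S(A)\cap\mathcal C_S(B)$ on an open set. For almost all data, however, $v_S>0$, and no network with fewer than $n$ parameters interpolates. ∎

### Proof of Theorem 2

Write the narrow network as
$$f_\theta=a\,\sigma(u)+c,\qquad u=\beta h+\gamma,\qquad h=\sigma(w\cdot x+b).$$
We also write $h,u\in\mathbb R^n$ for the values at the training inputs, and regard $X$ as an $n\times5$ matrix.

Partition the samples into blocks $I_1,I_2,I_3$, and let $v\in\mathbb R^n$. For $k=1,2,3$ put
$$\eta_k=\mathbf 1_{I_k}\circ(v-u),\qquad \rho_k=\mathbf 1_{I_k}\circ\bigl(\sigma(v)-\sigma(u)\bigr),\qquad \varepsilon_k=\mathbf 1_{I_k}\circ r\circ\bigl(\sigma'(v)-\sigma'(u)\bigr).$$
Put also $\varepsilon_4=r\circ\sigma'(u)$. We will arrange that $v_i\ne\pm u_i$ for all $i$, and that the following hold.

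**(C)** For $k=1,2,3$,
$$r\cdot\rho_k=\varepsilon_k\cdot\mathbf 1=\varepsilon_k\cdot u=\varepsilon_4\cdot\eta_k=\varepsilon_k\cdot\eta_k=0.$$

**(D)** The vectors $\varepsilon_1,\dots,\varepsilon_4$ are independent, and their orthogonal complement has a basis of the form $g_j=\sigma(Xw_j)$, $j\le n-4$.

**Step 1: construction of $\theta'$.** Assume (C) and (D) at a regular critical point $\theta$. By (C) and disjointness of the blocks, each $\eta_k$ is orthogonal to $\varepsilon_1,\dots,\varepsilon_4$. So $\eta_k=\sum_jc_{kj}g_j$ for some coefficients $c_{kj}$.

Give $B$ the first-layer neurons $h,g_1,\dots,g_{n-4}$. For each nonempty $Q\subseteq\{1,2,3\}$, give it a second-layer neuron with preactivation
$$u_Q=\beta h+\gamma+\sum_{k\in Q}\sum_jc_{kj}g_j=u+\sum_{k\in Q}\eta_k$$
and output weight $a\chi_Q$, where $\chi_Q=(-1)^{|Q|+1}$. Keep the output bias $c$.

The vector $u_Q$ equals $v$ on the blocks in $Q$ and $u$ elsewhere. So the eight response vectors are distinct up to sign, and
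$$\sigma(u_Q)=\sigma(u)+\sum_{k\in Q}\rho_k,\qquad r\circ\sigma'(u_Q)=\varepsilon_4+\sum_{k\in Q}\varepsilon_k.$$
The signs satisfy
$$\sum_Q\chi_Q=1,\qquad \sum_{Q\ni k,k'}\chi_Q=0\quad\text{for all }k,k',\text{ equal or not}.$$
Hence the predictions are unchanged. We check criticality layer by layer.

- *Output layer.* The residual is orthogonal to $\mathbf 1$ and $\sigma(u)$ by criticality of $\theta$, and to each $\rho_k$ by (C).
- *Second layer.* Each of $\varepsilon_1,\dots,\varepsilon_4$ is orthogonal to $\mathbf 1$, $h$ and every $g_j$. This follows from criticality of $\theta$, (C) and (D), since $h\in\operatorname{span}(\mathbf 1,u)$.
- *First layer.* The error arriving at $h$ is $a\beta\varepsilon_4/n$, as in the narrow network. The error arriving at $g_j$ is
$$\frac an\sum_Q\chi_Q\Bigl(\sum_{k\in Q}c_{kj}\Bigr)\Bigl(\varepsilon_4+\sum_{k\in Q}\varepsilon_k\Bigr)=0.$$

Thus $\theta'$ is critical.

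**Step 2: one data set satisfying (C).** Take $\theta$ with $u(x)=\sigma(x^{(1)})$ and $f_\theta=\sigma(u)$, where $x^{(j)}$ is the $j$-th coordinate. Describe sample $i$ by the triple $p_i=(x_i,v_i,k_i)$, where $k_i$ is its block.

The 10 criticality equations and the 15 equations (C) have the form $\sum_ir_i\phi(p_i)=0$. Let $\mathcal F_0$ be the span of these 25 functions $\phi$. Similarly, $(X^{\mathsf T}\varepsilon_k)_j=\sum_ir_i\psi_{kj}(p_i)$. Here $\psi_{4j}=\sigma'(u)x^{(j)}$, and for $k\le3$ the function $\psi_{kj}$ equals $(\sigma'(v)-\sigma'(u))x^{(j)}$ on block $k$ and zero elsewhere.

The 20 functions $\psi_{kj}$ are independent modulo $\mathcal F_0$. To see this, fix $v$ and the block $k$, and let $x=t\xi$ with $\xi^{(1)}\ne0$ and $t\to\infty$. Every member of $\mathcal F_0$ stays bounded, whereas
$$t^{-1}\sum_{k',j}\lambda_{k'j}\psi_{k'j}\ \longrightarrow\ \sigma'(1)\,\lambda_4\cdot\xi+\bigl(\sigma'(v)-\sigma'(1)\bigr)\lambda_k\cdot\xi.$$
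This limit vanishes for all $\xi,v,k$ only if $\lambda=0$.

Let $\mathcal F=\mathcal F_0+\operatorname{span}\{\psi_{kj}\}$. There is therefore a linear functional $\Lambda$ on $\mathcal F$ that vanishes on $\mathcal F_0$, with $\Lambda(\psi_{kj})=1$ if $k=j$ and $0$ otherwise. Choose at most 45 points $p_i$ whose evaluations span the dual of $\mathcal F$.

The derivative in $v_i$ of the five equations (C) of its block is $r_i$ times
$$\Bigl(\sigma'(v_i),\ \ \sigma''(v_i),\ \ u_i\sigma''(v_i),\ \ \sigma'(u_i),\ \ (v_i-u_i)\sigma''(v_i)+\sigma'(v_i)-\sigma'(u_i)\Bigr).\tag{10}$$
As functions of $(u,v)$, these entries have the same span as $\sigma'(u),\,u\sigma''(v),\,\sigma'(v),\,\sigma''(v),\,v\sigma''(v)$. The latter are independent: in a relation, first let $v\to\infty$, then vary $u$, then put $v=0$. So we can add five points to each block at which the vectors (10) are independent. Add arbitrary further points to reach $n$.

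These rank conditions are open. Perturb the points so that also $v_i\ne\pm u_i$ and the numbers $x_i^{(5)}$ are $\mathbb Q$-independent. Put $r_i=1$ at the added points, and choose the remaining $r_i$ so that $\sum_ir_i\phi(p_i)=\Lambda(\phi)$ on $\mathcal F$.

Finally, multiply $r$ by a small $\tau>0$ and set $y_i=f_\theta(x_i)-r_i$. Then $\theta$ is critical with positive loss, and (C) holds. The points separate $\mathcal F$, so $J$ has rank 10. Hence the Hessian $J^{\mathsf T}J/n+O(\tau)$ is positive definite.

**Step 3: the same data satisfy (D).** The map $\Gamma(w)=(\varepsilon_k\cdot\sigma(Xw))_{k\le4}$ satisfies $\Gamma(0)=0$ and $\nabla\Gamma(0)=\tau[\mathrm{Id}_4,\ 0]$. So the $\varepsilon_k$ are independent. Near $0$, the zero set of $\Gamma$ is an analytic curve $w(t)$ with $w^{(5)}=t$ and $w'(0)=(0,0,0,0,1)$.

The germs $q_i(t)=w(t)\cdot x_i$ satisfy $q_i'(0)=x_i^{(5)}$, so they are $\mathbb Q$-independent modulo constants. By Lemma 2, the $n+1$ forms $\delta t,\omega(q_1),\dots,\omega(q_n)$ are independent. By (3), they lie in the span of the five forms $\delta w^{(j)}$ and the forms $\delta\sigma(q_i)$. The latter thus span a space of dimension at least $n-4$, and so do the functions $\sigma(q_i)$.

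Consequently, on any small interval around $0$, the vectors $\sigma(Xw(t))$ span the whole orthogonal complement of $\varepsilon_1,\dots,\varepsilon_4$. Choose $w_1,\dots,w_{n-4}$ on the curve that give a basis, close enough to $0$ that $\nabla\Gamma(w_j)$ has rank 4.

**Step 4: an open set of data.** For nearby data, apply the implicit function theorem three times. First, $\theta$ persists as a regular non-degenerate minimum of positive loss. Next, a solution $v$ of (C) persists, because these equations have rank 15 in $v$. Last, each zero $w_j$ of $\Gamma$ persists. Linear independence and the inequalities $v_i\ne\pm u_i$ are open conditions. Step 1 therefore applies on a neighborhood of the data. ∎
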